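\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\lpmln{{\rm LP}^{\rm MLN}}
\def\ar{\leftarrow}
\def\rar{\rightarrow}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\p}[1]{\mathit{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Approximate Strong Equivalence\\ for $\lpmln$ Programs with Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\lpmln$ equips answer set programs with the weights of Markov Logic. Its notion of strong equivalence is too rigid for learned weights, and Lee and Luo proposed to look for an approximate one. We study the requirement that replacing one function-free program by another changes no probability by more than $\varepsilon$, in any context and over any finite domain. Our main result is a small-domain theorem for rational weights: if the replacement can shift log-odds by more than $t$, it already does so on a domain of size $O(t\log t)$. The theorem covers all quantifier-free programs. It also covers quantifiers under three restrictions: they do not alternate; they occur only in constraints, unless the programs differ only in weights and constraints; and they do not occur in inviolable hard rules. Approximate strong equivalence is therefore decidable for these programs, and it is coNEXPTIME-complete when the tolerance is given in log-odds. Dropping any one of the three restrictions makes it undecidable. For quantifier-free programs we also show that the error either stops growing or grows at least linearly with the domain, and that its supremum can be computed exactly.
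\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------

The language $\lpmln$ \cite{lee16} combines the stable model semantics with the log-linear weights of Markov Logic \cite{richardson06}. A program is usually written with variables, its weights are learned from data \cite{lee18}, and it is then used together with other rules on domains that were not known in advance.

Two programs are strongly equivalent if either can stand in for the other inside any larger program. Lee and Luo \cite{leeluo19} and Wang et al.\ \cite{wang21} characterized this relation for ground programs and showed that it is coNP-complete. It demands an exact identity between weights, which learned weights rarely satisfy. Lee and Luo therefore close their paper by proposing an approximate version with error bounds. Wang et al.\ show that one natural relaxation collapses to the exact notion, and they leave open how to relax it.

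For a fixed domain the right error bound is not hard to find. The difficulty is to certify it for all domains at once. Suppose that inviolable hard rules make $\prec$ a strict linear order on days, and let $\p{next}(x,y)$ stand for $x\prec y\land\neg\exists z\,(x\prec z\land z\prec y)$. The rule
\begin{equation}\label{breakdown}
 0.1:\quad \ar \p{next}(x,y)\land \p{up}(x)\land\neg\p{up}(y)
\end{equation}
penalizes each breakdown of a machine. It can be replaced by the rule
\begin{equation}\label{repair}
 0.1:\quad \ar \p{next}(x,y)\land \neg\p{up}(x)\land\p{up}(y),
\end{equation}
which penalizes each repair, and no probability moves by more than $0.05$, whatever the other rules and however many days there are. Yet changing the weight of \eqref{breakdown} to $0.1001$ can move a probability from almost $0$ to almost $1$ (Example~\ref{ex:machine}).

Strong equivalence of ordinary function-free programs is decidable because a counterexample violates one ground rule, and all individuals outside that rule can be discarded \cite{lin02,eiter05}. This argument fails for weights. The error is a signed sum over unboundedly many ground rules, whose contributions may cancel. With quantifiers, discarding an individual even changes the truth of instances that do not mention it.

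We prove that small counterexamples exist all the same. Call a pair of function-free programs \emph{tame} if it obeys the three restrictions on quantifiers listed in the abstract (Definition~\ref{def:tame}). Every pair of quantifier-free programs is tame, and so is the pair above. For rational weights our results are the following.
\begin{itemize}
\item For a tame pair, a log-odds error above $t$ on some domain already occurs on a domain of size $O(t\log t)$. The bound is explicit, and its dependence on $t$ is optimal up to the logarithm (Theorem~\ref{thm:small}).
\item Approximate strong equivalence of tame pairs is decidable. With the tolerance given in log-odds it is coNEXPTIME-complete, like exact strong equivalence of unweighted programs with variables. It is coNP-complete if arities and the number of variables per formula are bounded, the weights are integers, and the tolerance is in unary (Theorem~\ref{thm:complexity}).
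\item For quantifier-free programs, a bounded error is always caused by boundedly many individuals. The worst-case error can be computed exactly, and so can the best weights for a proposed simplification (Section~\ref{sec:bounded}).
\item None of the three restrictions can be dropped. It is also undecidable, even for tame pairs, whether the error grows at most linearly (Section~\ref{sec:limits}).
\end{itemize}
The positive results hold both for the semantics of \cite{leeluo19}, where hard rules can be overruled, and for the one used in weight learning \cite{lee18}, where they cannot.

Section~\ref{sec:prelim} recalls the language. Section~\ref{sec:approx} defines the error and evaluates it on a single domain. Section~\ref{sec:small} contains the reduction to small domains, Section~\ref{sec:bounded} treats quantifier-free programs, and Section~\ref{sec:limits} gives the undecidability results.

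%--------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
%--------------------------------------------------------------------

\subsection{Review: $\lpmln$ with Variables}

Formulas are first-order, with equality and without function symbols of positive arity. A \emph{program} is a finite multiset of weighted formulas $w:R$. The weight $w$ is a real number for a \emph{soft} formula and the symbol $\alpha$ for a \emph{hard} one. Unions of programs are multiset unions.

A \emph{constraint} is a formula of the form $\neg R$, also written $\ar R$. A formula is \emph{alternation-free} if it is built with propositional connectives from formulas $\exists\mathbf y\,\psi$ and $\forall\mathbf y\,\psi$, where $\psi$ is quantifier-free and the list $\mathbf y$ may be empty. Cardinality conditions such as ``exactly one $y$ satisfies $p(x,y)$'' can be written in this form.

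We always compare two programs $\F$ and $\G$, and we fix
\begin{itemize}
\item the set $C$ of their object constants, with one dummy constant if there are none;
\item a bound $m\ge1$ on their total number of formulas;
\item a bound $k\ge1$ on the arities and on the number of variables in each formula, after bound variables are renamed apart.
\end{itemize}
A \emph{domain} is a finite set $U\supseteq C$. The elements of $U\setminus C$ are its \emph{unnamed} individuals. An \emph{interpretation over $U$} is a set of ground atoms formed from $U$ and the predicates of $\F$ and $\G$. The ground program $\F^U$ contains one \emph{instance} of $w:R$ for each assignment of elements of $U$ to the free variables of $R$. In an instance, quantifiers become conjunctions and disjunctions over $U$, and equalities become $\top$ or $\bot$.

Let $\Pi$ be a ground program. A set $X$ of atoms is a \emph{soft stable model} of $\Pi$ if it is a stable model \cite{ferraris05} of those formulas of $\Pi$ that it satisfies. Hard formulas are treated in two ways in the literature.
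\begin{itemize}
\item Under the \emph{original semantics} \cite{lee16,leeluo19}, every $X$ is \emph{admissible}.
\item Under the \emph{strict semantics} \cite{lee18}, $X$ is \emph{admissible} if it satisfies all hard formulas.
\end{itemize}
In both cases, the distribution $P_\Pi$ is supported on those admissible soft stable models that satisfy the largest number of hard formulas. On its support, $P_\Pi(X)$ is proportional to the exponential of the total weight of the soft formulas true in $X$. For the original semantics this is the usual limit as $\alpha\to\infty$. Under the strict semantics there may be no admissible soft stable model, and then we put probability $1$ on an extra outcome, ``inconsistent.'' Statements that do not name a semantics hold for both.

A Markov Logic network is represented by choice formulas $0:p(\mathbf x)\lor\neg p(\mathbf x)$ for all predicates and a constraint $w:\neg\neg R$ for each of its weighted formulas. Its quantifiers thus occur only in constraints.

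\subsection{Review: Soft HT Models}

For $Y\subseteq X$, the pair $\langle Y,X\rangle$ is a \emph{soft HT model} of $\Pi$ if it satisfies, in the logic of here-and-there, every formula of $\Pi$ that is classically true in $X$. We use three facts from \cite[Section~4]{leeluo19} and the definition of HT satisfaction.
\begin{itemize}
\item $\langle X,X\rangle$ is always a soft HT model.
\item $X$ is a soft stable model iff there is no soft HT model $\langle Y,X\rangle$ with $Y\subsetneq X$.
\item Constraints have no effect on soft HT models, since $\langle Y,X\rangle$ satisfies $\neg R$ whenever $X$ does.
\end{itemize}

%--------------------------------------------------------------------
\section{Approximate Strong Equivalence in $\lpmln$}\label{sec:approx}
%--------------------------------------------------------------------

A \emph{context} is any ground program $\HH$, possibly with new atoms. A context with variables is covered by grounding it over the same domain as $\F$ and $\G$. Given $U$ and $\HH$, we write $P=P_{\F^U\cup\HH}$ and $Q=P_{\G^U\cup\HH}$.

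\begin{definition}
The \emph{distance} $d_U$ is the supremum of $|P(A)-Q(A)|$ over all contexts and all events $A$. Let $d=\sup_U d_U$. Programs $\F$ and $\G$ are \emph{$\varepsilon$-strongly equivalent} if $d\le\varepsilon$.
\end{definition}

The case $\varepsilon=0$ is strong equivalence on every domain. It is convenient to measure the same discrepancy on the scale of log-odds, as Chan and Darwiche do for a pair of distributions \cite{chan05}. Their measure has also been used to bound the effect of approximate symmetries in a given factor graph \cite{luttermann26}.

\begin{definition}
The \emph{error} $D_U$ is the least $t\ge0$ such that
\[
 P(A)\,Q(B)\le e^{t}\,Q(A)\,P(B)
\]
for all contexts and all events $A,B$, or $\infty$ if there is no such $t$. Let $D_n=\max_{|U|\le n}D_U$ for $n\ge|C|$, and let $D=\sup_U D_U$.
\end{definition}

For an interpretation $X$ over $U$, let $f(X)$ be the total weight of the soft formulas of $\F^U$ true in $X$, minus the same quantity for $\G^U$. Let $h(X)$ be the number of hard formulas of $\F^U$ true in $X$, minus the same number for $\G^U$.

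\begin{definition}\label{def:compatible}
Programs $\F$ and $\G$ are \emph{compatible on $U$} if
\begin{enumerate}
\item $\F^U$ and $\G^U$ have the same admissible interpretations;
\item they have the same soft HT models $\langle Y,X\rangle$ with $X$ admissible; and
\item $h$ is constant on the admissible interpretations over $U$.
\end{enumerate}
\end{definition}

The next theorem is a quantitative form of \cite[Theorem~2]{leeluo19}.

\begin{thm}\label{thm:formula}
If $\F$ and $\G$ are not compatible on $U$, then $D_U=\infty$ and $d_U=1$. If they are compatible on $U$, then
\[
 D_U=\max_{X,X'}\,|f(X)-f(X')|,\qquad d_U=\tanh(D_U/4),
\]
where $X,X'$ range over the admissible interpretations and an empty maximum is $0$.
\end{thm}

\begin{proof}
Let $\sigma(\theta)=1/(1+e^{-\theta})$. The maximum of $\sigma(\theta+t)-\sigma(\theta)$ is $\tanh(t/4)$, attained at $\theta=-t/2$. Applying the definition of $D_U$ to an event and its complement gives $d_U\le\tanh(D_U/4)$. In particular, $d_U=1$ implies $D_U=\infty$.

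Let $\p{is}_X$ be the constraint $\neg\neg(\bigwedge_{a\in X}a\land\bigwedge_{a\notin X}\neg a)$, where $a$ ranges over the atoms over $U$. Given a real $\theta$ and distinct $X,X'$ admissible for both programs, form the context $\HH(X,X',\theta)$ from
\begin{itemize}
\item $0:a\lor\neg a$ for every atom $a$ over $U$, so that every interpretation is a soft stable model;
\item copies of $\alpha:\p{is}_X$ or of $\alpha:\p{is}_{X'}$, so that $X$ and $X'$ satisfy equally many hard formulas of $\G^U\cup\HH$ (none are needed under the strict semantics);
\item enough copies of $\alpha:\neg\neg(\p{is}_X\lor\p{is}_{X'})$ to confine both $P$ and $Q$ to $\{X,X'\}$;
\item a soft formula $w:\p{is}_X$, with $w$ chosen so that $Q(X)=\sigma(\theta)$.
\end{itemize}

Suppose the programs are compatible, and let $\Delta$ be the maximum in the statement. In any context, Conditions~1 and~2 give the two extended programs the same admissible soft stable models. By Condition~3, $P$ and $Q$ then have the same support. Unless both programs are inconsistent, $P/Q$ is proportional to $e^f$ on this support, so $D_U\le\Delta$. If $\Delta=f(X)-f(X')>0$, the context $\HH(X,X',-\Delta/2)$ gives $P(X)-Q(X)=\tanh(\Delta/4)$. Both equalities follow.

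Suppose Condition~1 fails at $X$. The choice formulas together with $\alpha:\p{is}_X$ give $X$ probability $1$ with one program and make the other inconsistent.

Suppose Condition~1 holds and Condition~2 fails. By symmetry, assume $\langle Y,X\rangle$ is a soft HT model of $\F^U$ but not of $\G^U$, so $Y\ne X$. Following \cite{lifschitz01}, take $0:a$ for $a\in Y$ and $0:a\ar b$ for $a,b\in X\setminus Y$. The soft HT models of this context with second component $X$ are $\langle Y,X\rangle$ and $\langle X,X\rangle$. Hence $X$ is a soft stable model with $\G^U$ but not with $\F^U$. Adding enough copies of $\alpha:\p{is}_X$ gives $Q(X)=1$ and $P(X)=0$.

Finally, suppose only Condition~3 fails, say $h(X)>h(X')$. In the context $\HH(X,X',\theta)$ we have $P(X)=1$ and $Q(X)=\sigma(\theta)$, which tends to $0$ as $\theta\to-\infty$.
\end{proof}

Thus $d=\tanh(D/4)$ for all programs, with $\tanh\infty=1$.

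\begin{example}\label{ex:machine}
Use the strict semantics. Let $\F$ and $\G$ consist of the hard order axioms together with \eqref{breakdown} and \eqref{repair}, respectively. They are compatible on every domain. Breakdowns and repairs alternate, so $f$ takes only the values $0$ and $\pm0.1$, and all three occur when $|U|\ge2$. Hence $D=0.2$ and $d=\tanh0.05<0.05$. If $\G$ instead contains \eqref{breakdown} with weight $0.1001$, then $D_n=0.0001\lfloor n/2\rfloor$ and $d=1$.
\end{example}

%--------------------------------------------------------------------
\section{Approximate Strong Equivalence by Reduction to Small Domains}\label{sec:small}
%--------------------------------------------------------------------

\begin{definition}\label{def:tame}
The pair $\F,\G$ is \emph{tame} if
\begin{enumerate}
\item[(T1)] all its formulas are alternation-free;
\item[(T2)] the formulas other than constraints are either all quantifier-free, or the same in both programs apart from their weights; and
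\item[(T3)] in case the strict semantics is used, the hard formulas are quantifier-free.
\end{enumerate}
\end{definition}

\begin{thm}[Theorem on Small Domains]\label{thm:small}
Let $\F,\G$ be a tame pair whose soft weights are integer multiples of $1/q$, for a positive integer $q$. Let $t\ge0$, and put
\[
 L=2\lfloor qt\rfloor+1,\qquad N=|C|+6Lk^3\log_2\!\big(24Lk^3m|C|\big).
\]
If $D_U\le t$ for every domain $U$ with $|U|\le N$, then $D_U\le t$ for every domain $U$.
\end{thm}

For $\F=\{1/q:p(x)\}$ and $\G=\{0:p(x)\}$ we have $D_n=n/q$, so $N$ must exceed $qt$.

The proof considers a smallest counterexample as a function of which individuals are kept. Quantifiers can give this function a very high degree as a polynomial. We show that its degree becomes logarithmic if deletions are confined to a suitable constant fraction of the individuals. A polynomial of low degree that takes few values cannot single out one point of a large cube, and this bounds the size of the counterexample. Lowering degree by a random restriction is an idea from circuit complexity \cite{hastad86}, and we use the link between decision trees and polynomials as in \cite{nisan94}.

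\subsection{A Lemma on Sums of Functions with Small Certificates}

Let $V$ be a finite set. A function $u:2^V\to\mathbb R$ has \emph{certificates of size $k$} if every $S\subseteq V$ has a subset $B$ with $|B|\le k$ such that $u(S')=u(S)$ whenever $B\subseteq S'\subseteq S$.

\begin{lemma}\label{lem:cube}
Let $\varphi=u_1+\dots+u_M$, where each $u_i:2^V\to\mathbb R$ has certificates of size $k$, and let $\ell\ge1$ be an integer with $2^\ell\ge M$. If $\varphi$ takes at most $L$ values on the proper subsets of $V$, and $\varphi(V)$ is not among them, then
\[
 |V|\le 2k(Lk\ell+1).
\]
\end{lemma}

\begin{proof}
Fix a certificate $B_i(S)$ for each $i$ and $S$. A \emph{trace} of $u_i$ is a sequence $a_1,\dots,a_\ell$ such that
\[
 a_j\in B_i(V\setminus\{a_1,\dots,a_{j-1}\})\qquad(1\le j\le\ell).
\]
The elements of a trace are distinct, and there are at most $Mk^\ell$ traces in all.

Select each element of $V$ independently with probability $1/(2k)$. The expected number of traces whose elements are all selected is at most $Mk^\ell(2k)^{-\ell}\le1$. Unselect one element of each such trace. The expected number of elements that remain selected is at least $|V|/(2k)-1$. So there is a set $W\subseteq V$ that contains no trace and satisfies
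\begin{equation}\label{W}
 |W|\ge |V|/(2k)-1.
\end{equation}

For $T\subseteq W$, we evaluate $u_i(V\setminus T)$ by asking which elements belong to $T$. Start with $T_0=\emptyset$. In each round, ask about all elements of $B=B_i(V\setminus T_0)$. If none is in $T$, then $B\subseteq V\setminus T\subseteq V\setminus T_0$, and the answer is $u_i(V\setminus T_0)$. Otherwise add the first element of $B\cap T$, in some fixed order, to $T_0$ and start a new round. If $\ell$ elements were added, they would form a trace inside $W$. So there are at most $\ell$ rounds and at most $k\ell$ questions.

Let $y_a\in\{0,1\}$ indicate whether $a\in T$. Each possible run of this procedure is recognized by a product of at most $k\ell$ factors $y_a$ or $1-y_a$. Hence $u_i(V\setminus T)$ is a polynomial of degree at most $k\ell$ in $(y_a)_{a\in W}$, and so is $\varphi(V\setminus T)$.

Let $\Lambda$ be the set of values of $\varphi$ on proper subsets of $V$. The polynomial
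\[
 \prod_{\lambda\in\Lambda}\big(\varphi(V\setminus T)-\lambda\big)
\]
has degree at most $Lk\ell$, and among the sets $T\subseteq W$ it is nonzero exactly at $T=\emptyset$. A function on $\{0,1\}^W$ has a unique multilinear representation, and passing to it does not raise the degree. Here that representation is a nonzero multiple of $\prod_{a\in W}(1-y_a)$. Therefore $|W|\le Lk\ell$, and \eqref{W} completes the proof.
\end{proof}

\subsection{Proof of the Theorem on Small Domains}

For an interpretation $X$ over $U$ and a set $S\subseteq U\setminus C$, let $X|S$ be the interpretation over $C\cup S$ that consists of the atoms of $X$ with all arguments in $C\cup S$. By (T3), restrictions of admissible interpretations are admissible.

A \emph{test} consists of a domain $U$ and two interpretations $X,X'$ over $U$ that are admissible for both programs. Its \emph{value} is $f(X)-f(X')$. Restricting both interpretations to $S$ gives another test, whose value we denote by $\varphi(S)$. Quantifiers in the restricted test range over $C\cup S$.

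\begin{proof}[Proof of Theorem~\ref{thm:small}]
Assume that $D_U>t$ for some $U$. We find such a domain of size at most $N$.

\smallskip\noindent
\emph{Case 1: Condition~1 of Definition~\ref{def:compatible} fails on some domain.} Some $X$ is admissible for one program and violates a hard instance of the other. The hard formula is quantifier-free by (T3). Restrict $X$ to the at most $k$ unnamed individuals assigned to its variables. The failure persists, so the error is infinite on a domain of size at most $|C|+k\le N$.

\smallskip\noindent
\emph{Case 2: Condition~1 always holds, and Condition~2 fails on some domain.} Soft HT models depend neither on weights nor on constraints. So the programs differ in their other formulas, and by (T2) these are quantifier-free. Some $\langle Y,X\rangle$ with $X$ admissible is a soft HT model of one program and is excluded by an instance of the other. Restrict $Y$ and $X$ to the unnamed individuals of that instance. Again the failure persists on a domain of size at most $|C|+k$.

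\smallskip\noindent
\emph{Case 3: the programs are compatible on every domain.} By Theorem~\ref{thm:formula}, some test has a value outside $[-t,t]$. Take one with the smallest domain $U$, and let $V=U\setminus C$ and $n=|V|$. We may assume $n\ge1$. On proper subsets of $V$, the function $\varphi$ takes only multiples of $1/q$ in $[-t,t]$. There are $L$ such numbers, and $\varphi(V)$ is not one of them.

Consider a soft formula $w:R$ of either program, an assignment of elements of $U$ to its free variables, and $Z\in\{X,X'\}$. Define $u(S)=1$ if all assigned elements are in $C\cup S$ and $Z|S$ satisfies $R$ under the assignment. Otherwise let $u(S)=0$. Then $\varphi$ is a sum of at most $2m|U|^k$ functions of the form $\pm w\,u$.

Each $u$ has certificates of size $k$. If some assigned element is outside $C\cup S$, then $u$ vanishes on all subsets of $S$, and $B=\emptyset$ is a certificate. Otherwise use (T1), and let $B$ consist of the unnamed individuals among
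\begin{itemize}
\item the assigned elements,
\item one witness tuple for each component $\exists\mathbf y\,\psi$ of $R$ that is true in $Z|S$, and
\item one counterexample tuple for each component $\forall\mathbf y\,\psi$ that is false in $Z|S$.
\end{itemize}
Then $|B|\le k$. False existential components and true universal components keep their truth values under every restriction, and the others keep them as long as $B$ is retained.

Apply Lemma~\ref{lem:cube} with $\ell=\lceil\log_2(2m|U|^k)\rceil\le k\log_2(4m|U|)$. Since $|U|\le2n|C|$, we obtain
\[
 n\le 3Lk^3\log_2(4m|U|)\le a\log_2(bn),\qquad\text{where } a=3Lk^3,\quad b=8m|C|.
\]
The number $x=n/a$ thus satisfies $x\le\log_2(ab)+\log_2x$. If $x\ge4$, then $\log_2x\le x/2$, and so $x\le2\log_2(ab)$. If $x<4$, the same bound holds because $ab\ge24$. Hence $|U|\le|C|+2a\log_2(ab)=N$.

\smallskip\noindent
\emph{Case 4: Conditions~1 and~2 always hold, and Condition~3 fails on some domain.} Repeat the argument of Case~3 with $h$ in place of $f$, giving each hard formula weight $1$ and taking threshold $0$. It yields a domain of size at most $N$ on which $h$ is not constant. The error on this domain is infinite.
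\end{proof}

\subsection{Checking Approximate Strong Equivalence}

Theorems~\ref{thm:formula} and~\ref{thm:small} replace all contexts and all domains by finitely many ground checks. Each check is a satisfiability problem over two copies of the ground atoms with a linear weight condition, so it can be passed to an answer set solver in the manner of \cite[Section~6]{leeluo19}.

\begin{thm}\label{thm:complexity}
Given a tame pair with rational soft weights and a rational $t\ge0$, deciding whether $D\le t$ is coNEXPTIME-complete. It is coNP-complete if $k$ is fixed, the soft weights are integers, and $t$ is an integer in unary. Both lower bounds hold for every fixed $t$ and for quantifier-free programs.
\end{thm}

\begin{proof}
To certify $D>t$, guess a domain of size at most $N$ and two interpretations over it. Check that they refute compatibility or form a test of value greater than $t$. The ground programs and the interpretations have size polynomial in $N^k$ and the input. This is singly exponential in general, and polynomial under the stated restrictions.

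For hardness, let $\psi$ be a formula with free variables $\mathbf x$, let $p$ be a new propositional atom, and put
\begin{equation}\label{hard}
 \F=\{0:p\ar\neg\psi\},\qquad \G=\{0:p\}.
\end{equation}
If $p\notin X$ or $p\in Y$, then $\langle Y,X\rangle$ is a soft HT model of both ground programs. If $p\in X\setminus Y$, it is not a soft HT model of $\G^U$, and it is one of $\F^U$ iff $X$ satisfies $\forall\mathbf x\,\psi$. So $D=\infty$ if this sentence holds in some interpretation, and $D=0$ otherwise. Let $\psi$ be free of quantifiers and equality, with constants allowed. By Herbrand's theorem, we have reduced from satisfiability in the Bernays--Sch\"onfinkel class, which is NEXPTIME-complete \cite{lewis80}. Propositional $\psi$ gives coNP-hardness.
\end{proof}

\begin{cor}\label{cor:eps}
For tame pairs with rational soft weights:
\begin{enumerate}[(a)]
\item $\varepsilon$-strong equivalence is decidable, with a rational $\varepsilon\ge0$ as part of the input;
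\item the distance $d$ can be computed to any prescribed precision;
\item if $D=\infty$, then $D_n=\Omega(n/\log n)$.
\end{enumerate}
\end{cor}

\begin{proof}
For $\varepsilon<1$, the condition $d\le\varepsilon$ says that $D\le t$, where $t=2\ln\frac{1+\varepsilon}{1-\varepsilon}$. A finite $D$ is a multiple of $1/q$, so we may replace $t$ by $\lfloor qt\rfloor/q$. This number is computable, because $t$ is either $0$ or a computable irrational. This proves (a), and (b) follows by bisection. For (c), fix the programs and choose $c\ge1$ with $N\le ct\log_2t$ for all $t\ge2$. Theorem~\ref{thm:small} gives $D_n>n/(c\log_2n)$ for large $n$.
\end{proof}

A related exact question in database theory is whether two conjunctive queries always have equally many answers. It is settled in \cite{chen16} by a syntactic criterion. Theorem~\ref{thm:small} allows negation, universal integrity constraints and a nonzero tolerance.

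%--------------------------------------------------------------------
\section{Bounded Error for Quantifier-Free Programs}\label{sec:bounded}
%--------------------------------------------------------------------

Theorem~\ref{thm:small} checks a given tolerance. It does not tell us whether some finite tolerance works. In this section we answer that question when $\F$ and $\G$ are quantifier-free. Weights may now be arbitrary reals.

Fix a test. For a set $S$ of unnamed individuals, let $g(S)$ be the contribution to its value from those instances whose assigned unnamed individuals form exactly the set $S$. In the absence of quantifiers, $g(S)$ depends only on the restriction of the test to $S$, and
\begin{equation}\label{mobius}
 \varphi(S)=\sum_{S'\subseteq S}g(S').
\end{equation}
Call $S$ \emph{active} if $g(S)\ne0$. An active set has at most $k$ elements.

\begin{definition}
A \emph{template} is a test whose unnamed individuals are partitioned into a \emph{kernel} $K$ and \emph{petals} $P_1,\dots,P_k$, subject to the following conditions. We write $P_I=\bigcup_{i\in I}P_i$.
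\begin{itemize}
\item The petals are lists of a common length $r\ge1$, and $|K|+r\le k$.
\item Whenever $I,J\subseteq\{1,\dots,k\}$ have equal size, the map that fixes $C\cup K$ and matches the petals in $I$ with those in $J$, in increasing order and position by position, is an isomorphism between the restrictions to $K\cup P_I$ and $K\cup P_J$.
\end{itemize}
A \emph{pump} is a template with $\varphi(K\cup P_1)\ne\varphi(K)$.
\end{definition}

A template has at most $k^2$ unnamed individuals. Extracting a homogeneous configuration and then stretching it is Ramsey's method for universal sentences \cite{ramsey30}. The version with tuples is familiar from the study of profiles of relational structures \cite{pouzet06}. Here we also have to make sure that the weights do not cancel.

\begin{thm}[Theorem on Bounded Error]\label{thm:bounded}
There is a number $N_0$, computable from $k$, $C$ and the predicates alone, such that the following are equivalent for quantifier-free programs that are compatible on every domain.
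\begin{enumerate}[(a)]
\item $D<\infty$; that is, the programs are $\varepsilon$-strongly equivalent for some $\varepsilon<1$.
\item $\liminf_{n\to\infty}D_n/n=0$.
\item There is no pump.
\item In every test, the union of the active sets has at most $N_0$ elements.
\end{enumerate}
When these conditions hold, $D=D_{|C|+N_0}$.
\end{thm}

\begin{proof}
The implication from (a) to (b) is immediate.

\smallskip\noindent
\emph{(b) implies (c).} Given a pump, we build a test with the same kernel and any number $s\ge k$ of petals. An atom mentions $j\le k$ petals. In each of the two interpretations, copy its truth value from the corresponding atom on the first $j$ petals of the pump. By the isomorphism condition, the restriction to the kernel and any $j\le k$ petals is a copy of the pump's restriction to $K\cup P_1\cup\dots\cup P_j$. Every hard instance lies in such a restriction, so both interpretations are admissible.

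By \eqref{mobius}, the value of the new test is
\[
 \pi(s)=\sum_{j=0}^k c_j\binom sj,
\]
where $c_j$ is the sum of $g(S)$ over the sets $S\subseteq K\cup P_1\cup\dots\cup P_j$ that meet all $j$ petals. We have $c_1=\varphi(K\cup P_1)-\varphi(K)\ne0$, so the polynomial $\pi$ is not constant. The domain has at most $|C|+k+ks$ elements. Since $D_n$ is nondecreasing, $D_n=\Omega(n)$, contrary to (b).

\smallskip\noindent
\emph{(c) implies (d).} We show that a test with sufficiently many active sets contains a pump. By the sunflower lemma \cite{erdos60}, among more than $j!\,(s-1)^j$ sets of size $j$ there are $s$ whose pairwise intersections all coincide. So, for any $s\ge2$, more than $k\cdot k!\,s^k$ nonempty active sets include sets $K\cup P_1,\dots,K\cup P_s$, where $K,P_1,\dots,P_s$ are disjoint and the $P_i$ are nonempty and of equal size.

List the elements of $K$ and of each $P_i$ in some order. Color every $I\subseteq\{1,\dots,s\}$ of size at most $k$ by the restriction of the test to $K\cup P_I$, with the individuals renamed according to their positions. The number of colors is bounded in terms of $k$, $C$ and the predicates. For a computable $s$, Ramsey's theorem, applied once for each size of $I$, gives $k$ indices on which the color depends only on $|I|$. Renumber them $1,\dots,k$. They form a template.

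Inverting \eqref{mobius} gives
\[
 0\ne g(K\cup P_1)=\sum_{K'\subseteq K}(-1)^{|K\setminus K'|}\sum_{P'\subseteq P_1}(-1)^{|P_1\setminus P'|}\,\varphi(K'\cup P').
\]
If $\varphi(K'\cup P')$ never depended on $P'$, every inner sum would vanish. Hence $\varphi(K'\cup P')\ne\varphi(K')$ for some $K'\subseteq K$ and some nonempty $P'\subseteq P_1$. Shrink the kernel to $K'$ and every petal to the positions of $P'$. The result is a pump. So (c) implies (d) with $N_0=k^2\cdot k!\,s^k$.

\smallskip\noindent
\emph{(d) implies (a).} By \eqref{mobius}, restricting a test to the union of its active sets preserves its value. Hence $D=D_{|C|+N_0}$, which is finite by Theorem~\ref{thm:formula}.
\end{proof}

\begin{cor}\label{cor:bounded}
For quantifier-free programs with rational soft weights, deciding whether $D<\infty$ is coNEXPTIME-complete, and $D$ can be computed exactly.
\end{cor}

\begin{proof}
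We have $D=\infty$ iff compatibility fails on some domain or there is a pump. By Cases~1, 2 and~4 in the proof of Theorem~\ref{thm:small}, a failure of compatibility shows up on a domain of polynomial size. A pump also has a domain of polynomial size. Either can be guessed and checked in exponential time. If neither exists, compute $D_{|C|+N_0}$ by enumeration. Hardness follows from \eqref{hard}.
\end{proof}

\subsection{Choosing Weights for a Simplified Program}

Fix a quantifier-free program with $s$ soft formulas, and let $\F[\mathbf w]$ be the result of giving them the weights $\mathbf w\in\mathbb R^s$. The error between $\F[\mathbf w]$ and $\F[\mathbf w']$ depends only on $\delta=\mathbf w-\mathbf w'$. Denote it by $D(\delta)$.

\begin{cor}\label{cor:weights}
One can compute finite sets $\mathcal A,\mathcal B\subseteq\mathbb Z^s$ such that, for all $\delta\in\mathbb R^s$,
\[
 D(\delta)=
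 \begin{cases}
  \max_{\mathbf b\in\mathcal B}\ \mathbf b\cdot\delta & \text{if $\mathbf a\cdot\delta=0$ for all $\mathbf a\in\mathcal A$,}\\
  \infty & \text{otherwise.}
 \end{cases}
\]
\end{cor}

\begin{proof}
The two programs are compatible on every domain. Tests, templates and $N_0$ do not depend on the soft weights. For each template, $\varphi(K\cup P_1)-\varphi(K)$ is an integer linear form in $\delta$. Collect these forms in $\mathcal A$. Let $\mathcal B$ contain the zero form and the values of all tests with at most $N_0$ unnamed individuals. Now apply Theorem~\ref{thm:bounded}.
\end{proof}

Thus, for rational $\mathbf w$, the best replacement $\mathbf w'$ subject to rational linear conditions is found by linear programming. For instance, one can add cheap constraints to $\F$ with weight $0$ and require $\mathbf w'$ to vanish on the expensive ones. The solution is optimal over all contexts and domains. This is a computability statement, and we do not claim that the procedure is efficient.

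\begin{example}
Consider the following program under the strict semantics.
\[
\begin{array}{rl@{\qquad\quad}rl}
 \alpha: & \p{staff}(x)\ar\neg\p{boss}(x) & w_1: & \p{staff}(x)\\
 \alpha: & \ar\p{staff}(x)\land\p{boss}(x) & w_2: & \p{boss}(x)\\
 \alpha: & \ar\p{boss}(x)\land\p{boss}(y)\land x\ne y & w_3: & \p{works}(x)\ar\p{staff}(x)
\end{array}
\]
If $\delta_3\ne0$, there is a pump with an empty kernel, in which each petal is a staff member who works in $X$ but not in $X'$. If $\delta_3=0$, then $f=\delta_1|U|+(\delta_2-\delta_1)b$, where $b\in\{0,1\}$ is the number of bosses. In that case $D(\delta)=|\delta_1-\delta_2|$.
\end{example}

\subsection{Rigidity under the Original Semantics}

When hard rules can be overruled, a bounded error between quantifier-free programs can always be repaired by finitely many ground constraints.

\begin{cor}
Under the original semantics, if $\F$ and $\G$ are quantifier-free and $d<1$, then there is a finite set $\mathsf E$ of ground soft constraints such that $\F$ and $\G\cup\mathsf E$ are strongly equivalent on every domain.
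\end{cor}

\begin{proof}
The programs are compatible on every domain. Suppose some test has a nonempty active set. Take a minimal such set $S$, choose $a\in S$, and let $K=S\setminus\{a\}$. Then $\varphi(S)-\varphi(K)=g(S)\ne0$. Restrict the test to $S$, replace $a$ by $k$ copies, and make every atom that mentions two different copies false. All interpretations are admissible, so this is a pump, contrary to Theorem~\ref{thm:bounded}.

Hence only $\emptyset$ can be active, and $f(X)-f(X|\emptyset)$ is constant on each domain. Let $\mathsf E$ contain $f(Z):\p{is}_Z$ for every interpretation $Z$ over $C$, and apply Theorem~\ref{thm:formula}.
\end{proof}

%--------------------------------------------------------------------
\section{Limits of Checking}\label{sec:limits}
%--------------------------------------------------------------------

Each condition in the definition of a tame pair is needed.

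\begin{prop}\label{prop:sharp}
Fix $\varepsilon\in[0,1)$. For programs with integer soft weights, $\varepsilon$-strong equivalence becomes undecidable if (T1) is dropped, if (T2) is dropped, or if (T3) is dropped under the strict semantics. In each case the other two conditions are retained.
\end{prop}

\begin{proof}
Finite satisfiability is undecidable for relational sentences $\chi=\forall\mathbf x\exists\mathbf y\,\psi$ with $\psi$ quantifier-free \cite{borger97}. Let $p$ be a new atom and $w$ an integer with $\tanh(w/4)>\varepsilon$. Consider the following pairs.
\[
\begin{array}{c|l|l}
 \text{dropped} & \F & \G\\ \hline
 \text{(T1)} & \{w:\neg(p\land\chi)\} & \emptyset\\
 \text{(T2)} & \{0:p\ar\neg\exists\mathbf y\,\psi\} & \{0:p\}\\
 \text{(T3)} & \{\alpha:\neg\neg\exists\mathbf y\,\psi\} & \{\alpha:\neg\top\}
\end{array}
\]
If $\chi$ has no finite model, Theorem~\ref{thm:formula} gives $d=0$ in each row. Suppose it has one. In the first row $D=w$. In the second, Condition~2 fails as it does for \eqref{hard}. In the third, Condition~1 fails. So $d>\varepsilon$ in each row.
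\end{proof}

One might also wish to let the tolerance grow with the domain. For quantifier-free programs, Theorem~\ref{thm:bounded} shows that every sublinear error is bounded. Already a linear allowance cannot be checked. Undecidability is known for other extremal counting questions, such as inequalities between homomorphism densities \cite{hatami11}. We give a direct proof for ours.

\begin{prop}\label{prop:linear}
For tame pairs with integer soft weights, it is undecidable whether $D_n=O(n)$, and undecidable whether $D_n\le2n$ for all $n$. Under the strict semantics this holds for quantifier-free programs that differ in a single weight.
\end{prop}

\begin{proof}
We reduce from the halting problem for two-counter machines started at instruction $0$ with empty counters \cite{minsky67}. Given a machine, we write a set $\Theta$ of quantifier-free axioms that run it along the walks leaving each vertex $r$ of a graph. In the atom $\p{at}_i(r,y,z,x_1,x_2)$, the current instruction is $i$, the walk has just moved from $y$ to $z$, and the vertices $x_1,x_2$ represent the counters.

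The axioms say that $\p{edge}$ is symmetric and irreflexive, that $\p{less}(r,\cdot,\cdot)$ is transitive and irreflexive, and that
\begin{gather*}
 \p{edge}(r,z)\rar\p{at}_0(r,r,z,r,r),\\
 \p{at}_i(r,y,z,x_1,x_2)\rar\p{succ}(r,y,z),\qquad
 \p{succ}(r,y,z)\rar\p{less}(r,y,z).
\end{gather*}
Write $\p{step}$ for $\p{edge}(z,z')\land z'\ne y$. If instruction $i$ increments the first counter and goes to $j$, add
\[
 \p{at}_i(r,y,z,x_1,x_2)\land\p{step}\land\p{succ}(r,x_1,x')\rar\p{at}_j(r,z,z',x',x_2).
\]
If it goes to $j$ when the first counter is zero, and otherwise decrements it and goes to $j'$, add
\begin{align*}
 \p{at}_i(r,y,z,r,x_2)\land\p{step}&\rar\p{at}_j(r,z,z',r,x_2),\\
 \p{at}_i(r,y,z,x_1,x_2)\land\p{step}\land\p{succ}(r,x',x_1)&\rar\p{at}_{j'}(r,z,z',x',x_2).
\end{align*}
The second counter is treated in the same way. The halting instruction has no transition axiom.

\smallskip\noindent
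\emph{If the machine does not halt, the graph in every model of $\Theta$ is a forest.} Otherwise let $v_0,v_1,\dots$ run around a cycle forever, and put $r=v_0$. Let $(i,c_1,c_2)$ be the configuration at time $\tau$, so that $c_1,c_2\le\tau$. By induction on $\tau$, the model contains $\p{at}_i(r,v_\tau,v_{\tau+1},v_{c_1},v_{c_2})$, and hence $\p{succ}(r,v_\tau,v_{\tau+1})$. The $\p{succ}$ atom needed for a counter operation is available because $c_1,c_2\le\tau$. So $\p{less}(r,\cdot,\cdot)$ contains a cycle, which is impossible.

\smallskip\noindent
\emph{If the machine halts at time $\tau^*$, every graph of girth greater than $2\tau^*+3$ expands to a model of $\Theta$.} Write $|x|$ for the distance from $r$ to $x$. Let $\p{less}(r,x,y)$ mean $|x|<|y|<\infty$, and let $\p{succ}(r,x,y)$ mean that in addition $x$ and $y$ are adjacent. Let $\p{at}_i(r,y,z,x_1,x_2)$ mean that $\p{succ}(r,y,z)$ holds, $|y|\le\tau^*$, and $(i,|x_1|,|x_2|)$ is the configuration at time $|y|$. In the premise of a transition axiom we have $|y|<\tau^*$. The bound on the girth then forces $|z'|=|y|+2$, and the conclusion follows. The other axioms are immediate.

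\smallskip
Under the strict semantics, let $\F$ consist of the axioms of $\Theta$ as hard formulas and of $1:\neg\p{edge}(x,y)$. Let $\G$ be the same program with weight $0$ in place of $1$. Under the original semantics, take $\F=\{1:\neg(\p{edge}(x,y)\land\Theta^\forall)\}$ and $\G=\emptyset$, where $\Theta^\forall$ is the universal closure of the conjunction of $\Theta$. The empty interpretation satisfies $\Theta$. So in both cases $D_n$ is the largest number of $\p{edge}$ atoms in a model of $\Theta$ with at most $n$ elements. If the machine does not halt, then $D_n\le2n$. If it halts, then $D_n/n$ is unbounded, because graphs of any prescribed girth can have arbitrarily large average degree \cite{erdos59}.
\end{proof}

%--------------------------------------------------------------------
\section{Conclusion}
%--------------------------------------------------------------------

Approximate strong equivalence quantifies over all contexts and all finite domains. For tame pairs with rational weights we reduced it to ground checks on domains whose size is nearly linear in the log-odds tolerance, determined its complexity, and showed that each condition in the definition of tameness is needed. For quantifier-free programs we also characterized bounded error and described all changes of weights that keep it bounded.

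Two questions remain for tame pairs with quantifiers. We do not know whether the logarithm in Theorem~\ref{thm:small} can be removed. We also do not know whether $d<1$ is decidable, although $d$ can be computed to any precision. The pump criterion does not carry over: in Example~\ref{ex:machine}, adding one day with the machine down after a day with it up changes the weight, but adding more such days changes nothing.

\begin{thebibliography}{99}\small

\bibitem{borger97} E.~B\"orger, E.~Gr\"adel and Y.~Gurevich (1997): \emph{The Classical Decision Problem}. Springer.

\bibitem{chan05} H.~Chan and A.~Darwiche (2005): A distance measure for bounding probabilistic belief change. \emph{International Journal of Approximate Reasoning} 38(2).

\bibitem{chen16} H.~Chen and S.~Mengel (2016): Counting answers to existential positive queries: a complexity classification. In \emph{Proc.\ PODS}.

\bibitem{eiter05} T.~Eiter, M.~Fink, H.~Tompits and S.~Woltran (2005): Strong and uniform equivalence in answer-set programming: characterizations and complexity results for the non-ground case. In \emph{Proc.\ AAAI}.

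\bibitem{erdos59} P.~Erd\H{o}s (1959): Graph theory and probability. \emph{Canadian Journal of Mathematics} 11.

\bibitem{erdos60} P.~Erd\H{o}s and R.~Rado (1960): Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society} 35.

\bibitem{ferraris05} P.~Ferraris (2005): Answer sets for propositional theories. In \emph{Proc.\ LPNMR}.

\bibitem{hastad86} J.~H{\aa}stad (1986): Almost optimal lower bounds for small depth circuits. In \emph{Proc.\ STOC}.

\bibitem{hatami11} H.~Hatami and S.~Norine (2011): Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society} 24(2).

\bibitem{leeluo19} J.~Lee and M.~Luo (2019): Strong equivalence for $\lpmln$ programs. In \emph{ICLP Technical Communications}. arXiv:1909.08998.

\bibitem{lee16} J.~Lee and Y.~Wang (2016): Weighted rules under the stable model semantics. In \emph{Proc.\ KR}.

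\bibitem{lee18} J.~Lee and Y.~Wang (2018): Weight learning in a probabilistic extension of answer set programs. In \emph{Proc.\ KR}. arXiv:1808.04527.

\bibitem{lewis80} H.~R.~Lewis (1980): Complexity results for classes of quantificational formulas. \emph{Journal of Computer and System Sciences} 21(3).

\bibitem{lifschitz01} V.~Lifschitz, D.~Pearce and A.~Valverde (2001): Strongly equivalent logic programs. \emph{ACM Transactions on Computational Logic} 2(4).

\bibitem{lin02} F.~Lin (2002): Reducing strong equivalence of logic programs to entailment in classical propositional logic. In \emph{Proc.\ KR}.

\bibitem{luttermann26} M.~Luttermann, J.~Speller, T.~Braun, M.~Gehrke and R.~M\"oller (2026): Lifted model construction under approximate commutativity. arXiv:2608.24713.

\bibitem{minsky67} M.~Minsky (1967): \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem{nisan94} N.~Nisan and M.~Szegedy (1994): On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4.

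\bibitem{pouzet06} M.~Pouzet (2006): The profile of relations. \emph{Global Journal of Pure and Applied Mathematics} 2(3).

\bibitem{ramsey30} F.~P.~Ramsey (1930): On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} (2) 30.

\bibitem{richardson06} M.~Richardson and P.~Domingos (2006): Markov logic networks. \emph{Machine Learning} 62.

\bibitem{wang21} B.~Wang, J.~Shen, S.~Zhang and Z.~Zhang (2021): On the strong equivalences for $\lpmln$ programs. \emph{Logical Methods in Computer Science} 17(1). arXiv:1909.03764.

\end{thebibliography}
\end{document}
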